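\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\sS}{\mathbin{\mathsf{S}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\PLTL}{\mathsf{PLTL}}
\newcommand{\CPLTL}{\mathsf{CPLTL}}

\title{Model-Checking Temporal Causal Models\\ without Finding the Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

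\begin{document}
\maketitle

\begin{abstract}
The logic $\CPLTL$ describes the past and future of a structural equation model
under timed interventions. Gladyshev et al.\ showed that its model-checking
problem is in \textsc{P} for finite models with one-step equations given as full
tables, explicitly listed ultimately periodic contexts, and time indices written
in unary. Their proof computes the loop of each computation and passes it to a
path model-checker for $\LTL$ with past. In this paper we give a short,
self-contained proof of the same theorem that needs neither step. We simulate
the model for a number of steps fixed in advance, and apply the definition of
truth directly, evaluating each subformula a little further than its parent.
Periodicity is needed only for correctness, and we prove what we use.
\end{abstract}

\section{Introduction}

Counterfactual questions in AI are commonly posed in Structural Equation Models
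(SEMs) \citep{Pearl2000,Halpern2016}, and questions about change over time in
Linear-time Temporal Logic ($\LTL$) \citep{Pnueli1977}. Many questions are of
both kinds. One may ask, for example, whether an alarm would have kept ringing
forever had a valve been closed at step five.

\citet{Gladyshev2025} introduced the logic $\CPLTL$ for such questions. They
read the equations of an SEM as update rules, so that a model produces an
infinite computation. Their main result is that $\CPLTL$ model-checking is in
\textsc{P}, when the equations are finite tables, the exogenous input is given by
a prefix and a loop, and time indices are unary.

Their proof has three components. A search routine finds the prefix and the loop
of the computation. A lemma of \citet{Markey2002} says how often the loop must
be unrolled before the past operators stop distinguishing its copies. A path
model-checker then evaluates the formula on the unrolled loop. The last two
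components are cited without proof.

In this paper we prove the same theorem, under the same assumptions, by a more
direct route. From the sizes of the input we obtain a number $L$. To check a
temporal formula $\psi$ of size $k$, we simulate $2kL$ steps and evaluate each
subformula $\chi$ at the positions
\[
0,\dots,(2k-|\chi|)L .
\]
Each operator can thus see its arguments for $L$ steps beyond its own last
position, and we show that this is enough.

The argument is simpler in three ways. Firstly, the loop is never computed, so
there is no search routine to verify. Secondly, nothing is evaluated on a loop.
This removes the path model-checker, with its fixed points for `until' and its
translation between positions and copies of the loop. Finally, the proof cites
no external result. It does use a coarse form of Markey's lemma, whose statement
we do not claim as new, and we prove it in a few lines.

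\section{Formal Background}

This section recalls the definitions of \citet{Gladyshev2025}, in lighter
notation.

\subsection{Temporal Causal Models}

\begin{definition}[Causal model]
A causal model $\cM$ has finite sets $\cU$ and $\cV$ of \emph{exogenous} and
\emph{endogenous} variables, and a finite non-empty range $\cR(X)$ for each
variable $X$. For each $X\in\cV$ it has a function $\cF_X$ from assignments of
$\cU\cup\cV$ to $\cR(X)$.
\end{definition}

The dependencies between variables may be cyclic. We write
$\cF(\vec u,\vec v)$ for the assignment of $\cV$ that gives each $X$ the value
$\cF_X(\vec u,\vec v)$.

A \emph{temporal context} is a sequence $\bu(0),\bu(1),\dots$ of assignments of
$\cU$. An \emph{intervention} $I$ is a finite, possibly empty, list of
instructions $X(i)\gets x$ with $X\in\cV$, $i\in\mathbb N$ and $x\in\cR(X)$. It
contains at most one instruction for each pair $(X,i)$, and we call $i$ the
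\emph{time} of the instruction.

\begin{definition}[Computation]\label{def:comp}
Fix $\cM$, $\bu$, $I$ and a default assignment $\vec v$ of $\cV$. The
computation $\cC^I$ is given by
\[
\cC^I(0)=\vec v,\qquad \cC^I(i+1)=\cF\bigl(\bu(i),\cC^I(i)\bigr),
\]
except that $X$ takes the value $x$ in $\cC^I(i)$ whenever $I$ contains
$X(i)\gets x$.
\end{definition}

\subsection{Causal LTL with Past}

\begin{definition}[Syntax]
Formulas $\psi$ of $\PLTL$ and $\varphi$ of $\CPLTL$ are generated by
\begin{align*}
\psi ::={}& (X=x)\mid\neg\psi\mid\psi\wedge\psi\mid{\bigcirc}\psi
           \mid{\ominus}\psi\\
          &\mid\psi\U\psi\mid\psi\sS\psi,\\
\varphi ::={}& [I]\psi\mid\neg\varphi\mid\varphi\wedge\varphi,
\end{align*}
where $X\in\cV$, $x\in\cR(X)$, and $I$ is an intervention.
\end{definition}

As usual, $\F\psi$ stands for $\top\U\psi$ and $\G\psi$ for $\neg\F\neg\psi$.
The size $|\psi|$ of a formula is its number of symbols.

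\begin{definition}[Semantics]\label{def:sem}
On a computation $\cC$, the truth value $\chi(i)\in\{0,1\}$ of a $\PLTL$ formula
$\chi$ at position $i\in\mathbb N$ is given by the usual clauses for $\neg$ and
$\wedge$ together with the following:
\begin{itemize}
\item $(X=x)$ holds at $i$ iff $X$ has value $x$ in $\cC(i)$;
\item ${\bigcirc}\alpha$ holds at $i$ iff $\alpha$ holds at $i+1$;
\item ${\ominus}\alpha$ holds at $i$ iff $i\ge1$ and $\alpha$ holds at $i-1$;
\item $\alpha\U\beta$ holds at $i$ iff, for some $j\ge i$, $\beta$ holds at $j$
      and $\alpha$ holds throughout $[i,j)$;
\item $\alpha\sS\beta$ holds at $i$ iff, for some $j\le i$, $\beta$ holds at $j$
      and $\alpha$ holds throughout $(j,i]$.
\end{itemize}
In the last two clauses we call $j$ a \emph{witness}. We write
$(\cM,\bu,\vec v),t\vDash[I]\psi$ iff $\psi(t)=1$ on $\cC^I$, and extend $\vDash$
to Boolean combinations in the usual way.
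\end{definition}

\section{Model-Checking}

We first state the problem, with the input conventions of
\citet{Gladyshev2025}.

\begin{definition}[Model-checking]\label{def:mc}
The task is to decide whether $(\cM,\bu,\vec v),t\vDash\varphi$, where
\begin{itemize}
\item each $\cF_X$ is a table with one row for every assignment of
      $\cU\cup\cV$;
\item $\bu$ is given by numbers $n,m>0$ and the list $\bu(0),\dots,\bu(n+m)$,
      and $\bu(i+m)=\bu(i)$ for all $i\ge n$ (if $\cU=\emptyset$, take $n=m=1$);
\item $t$ and all times in $\varphi$ are written in unary.
\end{itemize}
\end{definition}

Fix a subformula $[I]\psi$ of $\varphi$, and put $\cC=\cC^I$ and $k=|\psi|$. Let
$q$ be the number of assignments of $\cV$, and let $s$ be the maximum of $n$,
$t$ and the times in $I$. Define
\[
L=s+qm .
\]
Each of $k$, $q$, $m$ and $s$ is at most the input size $N$. (For $q$, note that
every table $\cF_X$ has at least $q$ rows.) Hence $L\le N+N^2$.

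Only the clause for $\U$ refers to infinitely many positions. One might hope to
cut the computation at a late position and ignore the rest, but this fails.

\begin{example}[Blinker]\label{ex:blinker}
Let $X$ be binary with equation $X:=1-X$. Then $\G\F(X=0)\wedge\G\F(X=1)$ is
true. Now restrict all witnesses to $[0,H]$. At position $H$, one of $\F(X=0)$
and $\F(X=1)$ becomes false. So the formula is judged false, however large $H$
is.
\end{example}

The error arises because $\G$ consults $\F$ at a position where $\F$ has no room
to look ahead. Algorithm~\ref{alg} avoids it by giving each subformula $\chi$ of
$\psi$ its own \emph{horizon}
\[
h(\chi)=(2k-|\chi|)L .
\]

\begin{algorithm}[t]
\caption{Deciding $(\cM,\bu,\vec v),t\vDash[I]\psi$}\label{alg}
\begin{algorithmic}[1]
\State compute $\cC(0),\dots,\cC(2kL)$ by Definition~\ref{def:comp}
\For{each subformula $\chi$ of $\psi$, shortest first}
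  \State tabulate $\chi(0),\dots,\chi(h(\chi))$ by Definition~\ref{def:sem},
         using the earlier tables and trying only witnesses $j\le h(\chi)+L$
\EndFor
\State \Return the entry $\psi(t)$
\end{algorithmic}
\end{algorithm}

We must show that no `until' is misjudged for lack of a late witness. The reason
is that all truth values eventually repeat with one period $p\le L$. The
algorithm does not need to know $p$.

\begin{lemma}\label{lem:run}
There is a $p$ with $1\le p\le L$ such that $\cC(i+p)=\cC(i)$ for all $i\ge L$.
\end{lemma}

\begin{proof}
Two of the $q+1$ assignments $\cC(s),\cC(s+m),\dots,\cC(s+qm)$ are equal, say
$\cC(r)=\cC(r+p)$ with $s\le r<r+p\le L$ and $m\mid p$. For $i\ge r$ we have
$\bu(i)=\bu(i+p)$, and $I$ has no instruction later than $i$. So
$\cC(i)=\cC(i+p)$ implies $\cC(i+1)=\cC(i+1+p)$, and the claim follows by
induction on $i\ge r$.
\end{proof}

\begin{lemma}\label{lem:truth}
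For this $p$, every $\PLTL$ formula $\chi$ satisfies $\chi(i+p)=\chi(i)$ for all
$i\ge|\chi|L$.
\end{lemma}

\begin{proof}
We use induction on $\chi$. For atoms this is Lemma~\ref{lem:run}. Otherwise fix
$i\ge|\chi|L$. Each immediate subformula $\theta$ has $|\theta|L\le i-L\le i-p$,
so
\begin{equation}\label{eq:shift}
\theta(j+p)=\theta(j)\quad\text{for all }j\ge i-p .
\end{equation}
If the main connective is not $\sS$, the clause for $\chi(i)$ reads only values
$\theta(j)$ with $j\ge i-1$. As $i\ge1$, the clause for $\chi(i+p)$ is the same
condition on the values $\theta(j+p)$. So \eqref{eq:shift} gives the claim.

Let $\chi=\alpha\sS\beta$. Let the bit $A$ say that $\alpha$ holds throughout
$(i-p,i]$, and the bit $B$ that $\chi$ at $i$ has a witness in $(i-p,i]$. Put
$g(z)=B\vee(A\wedge z)$. A witness lies either in this window or before it, so
$\chi(i)=g(\chi(i-p))$. By \eqref{eq:shift}, the position $i+p$ and the window
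$(i,i+p]$ give the same two bits, so $\chi(i+p)=g(\chi(i))$. Since $g$ is
constant or the identity,
\[
\chi(i+p)=g(g(\chi(i-p)))=g(\chi(i-p))=\chi(i).\qedhere
\]
\end{proof}

\begin{corollary}[Early witnesses]\label{cor:witness}
If $\alpha\U\beta$ holds at $i$, then it has a witness
$j\le\max(i,|\beta|L)+L$.
\end{corollary}

\begin{proof}
The first $j\ge i$ at which $\beta$ holds is a witness. If it exceeded the
bound, then $j-p>\max(i,|\beta|L)$. By Lemma~\ref{lem:truth}, $\beta$ would
already hold at $j-p$, contradicting the choice of $j$.
\end{proof}

\begin{theorem}[\citealp{Gladyshev2025}]\label{thm:main}
With inputs as in Definition~\ref{def:mc}, $\CPLTL$ model-checking is in
\textsc{P}.
\end{theorem}

\begin{proof}
The formula $\varphi$ is a Boolean combination of at most $N$ formulas
$[I]\psi$. So it suffices to show that Algorithm~\ref{alg} is correct and takes
polynomial time.

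We show by induction that every table is correct. Atoms are read from the
simulated prefix. For any other $\chi$, the tables of its immediate subformulas
are correct and extend at least to $h(\chi)+L$, because those formulas are
shorter. At a position $i\le h(\chi)$, every clause except that for $\U$ reads
only positions up to $i+1$, and so is evaluated exactly. If
$\chi=\alpha\U\beta$, then $|\beta|L\le kL\le h(\chi)$. By
Corollary~\ref{cor:witness}, restricting to witnesses $j\le h(\chi)+L$ does not
change its value at $i$. Finally, $t\le L\le h(\psi)$, so the entry $\psi(t)$
exists and is correct.

Each of the $2kL$ simulated steps needs one look-up in each $\cF_X$ and a scan
of $I$. There are at most $k$ tables with at most $2kL$ entries each, and every
entry is found by one scan of at most two earlier tables. As $k\le N$ and
$L\le N+N^2$, the total time is polynomial in $N$.
\end{proof}

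\section{Related Work}

The logic, Theorem~\ref{thm:main}, and the reduction to single formulas
$[I]\psi$ are due to \citet{Gladyshev2025}. The counting argument in
Lemma~\ref{lem:run} also appears there, as the reason that their search for the
loop terminates. Their extended version has a separate theorem on equations with
longer delays, which we do not treat.

Polynomial-time checking of $\PLTL$ on ultimately periodic paths goes back to
\citet{Markey2002} and \citet{LMS2002}. On a path with prefix length $x$ and
loop length $y$, Markey's lemma says that a formula with $d$ nested past
operators has period $y$ from position $x+dy$ on. Lemma~\ref{lem:truth} is a
coarser form of this, and its step for $\sS$ is the familiar fact that setting,
clearing or keeping a bit is an idempotent operation. Markey's lemma also
underlies virtual unrolling in bounded model checking \citep{BC2003,Biere2006}.
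There the loop is explicit, and `until' is computed on it as a fixed point.
\citet{DDS2015} prove a more general stuttering theorem for $\PLTL$, by a longer
case analysis.

The closest precedent for our algorithm is the work of \citet{MS2003}, who
reduce checking a given loop to checking a finite path by unwinding the loop and
translating the formula. Bounding the witness of an `until' is also a known
idea. It is used for future-time logics by \citet{FLQ2017} on periodic data
words, and by \citet{KOW2020} on orbits of linear dynamical systems. Filling one
table per subformula is the standard way to check a finite path; see, e.g.,
\citet{KF2012}. Our contribution is to combine these ideas through the horizons
$h(\chi)$. They depend only on an upper bound for the prefix and the period, so
we need neither an explicit loop nor a translation of the formula.

\section{Discussion}

We have shown that, for the inputs of Definition~\ref{def:mc}, a $\CPLTL$
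formula can be checked by simulating the model and applying the truth definition
with staggered horizons. The justification consists of one use of the pigeonhole
principle, one induction on formulas, and the choice of a first witness.

The simplification has a cost. Algorithm~\ref{alg} always simulates $2kL$ steps,
while a search for the loop can stop at the first repetition. The search may
therefore be much faster on models with short loops.

The input conventions are used only to make $L$ polynomial. If times are written
in binary, or equations are given compactly as in \citet{Gladyshev2026},
Algorithm~\ref{alg} remains correct for deterministic finite models, but $L$ may
be exponential. Such inputs are outside both the original theorem and our
polynomial bound.

\end{document}
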